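# Near-Optimal Dominance of Bayesian Networks and Generalized Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with latent nodes can have far more parameters than its observed distribution has degrees of freedom. Chen, Hua and Liu showed how to replace a Generalized Latent Class (GLC) model by a regular model that dominates it. Their theorem does not say how much of the excess remains, and their operations can leave an exponential amount.

We give a polynomial-time regularization that applies to all discrete Bayesian networks, preserves the GLC form, and has a size guarantee. Let $d$ be the effective dimension of the input. For every $\varepsilon>0$, if all variables have at least $q(\varepsilon)$ states, the dominating network has at most $d^{1+\varepsilon}$ parameters, whatever the graph. No dominating network has fewer than $d$, so the exponent is optimal up to $\varepsilon$. Five states per variable suffice for a bound polynomial in $d$. For GLC models, three states per manifest variable suffice, with no condition on the latent variables.

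## 1 Introduction

Bayesian networks with latent variables are a standard tool for clustering categorical data. Many different networks represent the same observed distribution, and a learner would like to consider only the economical ones.

For trees, Zhang (2004) introduced *regular* hierarchical latent class models and showed that every model can be reduced to a regular one. Chen, Hua and Liu (CHL below) carried this idea to GLC models, in which a manifest variable may have several latent parents as well as manifest parents. Their main result, Theorem 3.5, states that every irregular GLC model is *dominated* by a regular one, that is, by one with the same observed distribution and no more parameters. They also bound the number of latent nodes in a regular model, and they leave other classes of networks for future work.

Two kinds of reduction are known for general graphs. Evans (2016) simplifies the graph when the latent state spaces are unrestricted. Rosset, Gisin and Wolfe (2018) bound the cardinality of each latent source by Carathéodory's theorem. Neither compares the size of the result with the smallest size possible for a network with given latent cardinalities. The natural benchmark is the *effective dimension* of Geiger, Heckerman and Meek (1996). It has been analyzed for trees (Zhang and Kočka 2004) and for unrestricted latent state spaces (Evans 2018). For the related tensor network varieties, Bernardi, De Lazzari and Gesmundo (2023) prove a general upper bound on the dimension and single out lower bounds as a difficult problem.

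The ***main obstacle*** to a guarantee is a lower bound of this kind: a network that can no longer be reduced must be shown to have large effective dimension. Our ***main contribution*** is such a bound for arbitrary graphs, together with a regularization that nearly meets it. The regularization eliminates whole groups of latent nodes that lie behind small separators.

The proof borrows several ideas. The elimination uses the factorization of Tian and Pearl (2002). Certifying rank by disjoint paths comes from Cui *et al.* (2016). The exchange of separators is in the style of Thomas (1990). Producing independent tangent vectors with Pauli operators resembles the argument of Haferkamp *et al.* (2022) for quantum circuits built from causal blocks.

## 2 Bayesian Networks and GLC Models

In this section we fix notation and recall two measures of model size. Logarithms are to base 2.

### 2.1 Basics of Bayesian networks

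A ***structure*** $m$ consists of a directed acyclic graph on a set $V$, a finite cardinality $|v|\ge2$ for each node, and a partition of $V$ into latent nodes $\mathbf x$ and manifest nodes $\mathbf y\neq\emptyset$. A ***model*** $(m,\theta)$ also specifies a table $P(v\mid Pa(v))$ for each node. We write $\mathcal P(m)$ for the set of distributions of $\mathbf y$ obtained as $\theta$ varies.

For $A\subseteq V$, let $\#A$ be its number of nodes and $\|A\|=\prod_{v\in A}|v|$. The *family* of $v$ is $F(v)=\{v\}\cup Pa(v)$. Two nodes are adjacent in the *moral graph* if they share a family. Adjacency, connectedness and components refer to this graph unless we say otherwise. We put

$$N(A)=\{v\notin A: v\text{ is adjacent to a node of }A\},\qquad Q(A)=\{v:F(v)\cap A\ne\emptyset\}.$$

Thus $F(v)\subseteq A\cup N(A)$ for every $v\in Q(A)$.

### 2.2 General structure of GLC models

A structure is ***GLC*** if its latent nodes form a rooted tree, possibly empty, and no link goes from a manifest node to a latent node. We write $n=\#\mathbf y$, and $k$ for the largest number of latent parents of a manifest node.

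### 2.3 Model size metrics

The ***dimensionality*** of $m$ is its number of parameters,
$$Dim(m)=\sum_{v\in V}(|v|-1)\|Pa(v)\|.$$
The ***effective dimension*** $d=d(m)$ is the maximal rank of the Jacobian of the polynomial map $\theta\mapsto P(\mathbf y)$. It equals the dimension of the semialgebraic set $\mathcal P(m)$.

If the manifest nodes ignore their latent parents, we obtain a fully observed network, whose positive tables are identifiable. Therefore

$$\sum_{Y\in\mathbf y}(|Y|-1)\,\|Pa(Y)\cap\mathbf y\|\le d. \tag{1}$$

## 3 Dominance and Regularization

We first show that $d$ limits what any regularization can achieve. We then state the main theorem and describe the operations it uses.

### 3.1 Dominance of Bayesian networks

**Definition 3.1** A structure $m'$ *dominates* a structure $m$ with the same manifest variables if $\mathcal P(m)\subseteq\mathcal P(m')$ and $Dim(m')\le Dim(m)$.

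In that case every model $(m,\theta)$ is dominated, in the sense of CHL, by some model $(m',\theta')$.

**Lemma 3.2** For almost every $\theta$, every discrete Bayesian network with the same manifest distribution as $(m,\theta)$ has at least $d(m)$ parameters. In particular, so does every structure that dominates $m$.

**Proof:** If $Dim(m')<d$, then $\mathcal P(m')$ has dimension less than $d$. Every nonempty open set of parameters of $m$ has an image of dimension $d$. So the parameters mapped into $\mathcal P(m')$ form a semialgebraic set with empty interior, which is a null set. There are countably many structures $m'$. ■

### 3.2 Regularity and dominance condition

Following CHL, we single out three local structures.

- **Island.** A latent node without manifest descendants.
- **Tie.** A latent node $X$ with exactly one parent $u$ and exactly one child $w$, such that either $|X|\ge|u|$, or $|X|\ge|w|$ and $X$ is the only parent of $w$.
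- **Star.** A parentless latent node $X$ whose set of children $B$ satisfies $\#B\ge3$ and $|X|>\|B\|/\max_{v\in B}|v|$, where $X$ is the only parent of each child.

**Definition 3.3** A structure is *regular* if it contains no island, tie or star.

CHL do not require a star to be the only parent of its children. Without that requirement their theorem fails, as Example 2 shows.

We can now state our main result.

**Theorem 3.4** There is an algorithm, running in time polynomial in $\log\|V\|$, that turns any structure $m$ into a regular structure $m'$ dominating $m$. If $m$ is GLC, so is $m'$. With $d=d(m)$, the output satisfies the following bounds.

**(a)** For every $\varepsilon>0$ there is a number $q(\varepsilon)$, depending only on $\varepsilon$, such that
$$d\le Dim(m')\le d^{1+\varepsilon}$$
whenever every node of $m$ has at least $q(\varepsilon)$ states.

**(b)** If every node of $m$ has at least five states, then $Dim(m')=O(d^4\log^3d)$.

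**(c)** If $m$ is GLC and every manifest node has at least three states, then $Dim(m')=O(nd^2\log d)$, where $n\le d$.

The constants in (b) and (c) are absolute.

By Lemma 3.2, for almost every $\theta$ the upper bounds remain true when $d$ is replaced by the size of the smallest Bayesian network representing the same distribution. Part (a) also gives a polynomial-time estimate of $d$.

CHL call a model regular only if no model with the same distribution and dimensionality contains one of the three structures. The existence statement and the upper bounds also hold in this stronger sense. Take a GLC model of least dimensionality with the given distribution: by the next subsection, any of the three structures would allow a further decrease.

### 3.3 Regularization operations

The first three operations are those of Zhang (2004) and CHL. We call them *local*.

• **Island Removing.** Delete all islands. Their tables sum to one in reverse topological order, so $\mathcal P(m)$ is unchanged.

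• **Tie Integration.** Sum out $X$ and make $u$ a parent of $w$. If $|X|\ge|u|$, the new table of $w$ is no larger than its old table. In the other case it is no larger than the old table of $X$.

• **Star Adjustment.** Let $X$ record the values of all its children except a largest one. The children are independent given this variable, so their joint law can be kept.

Each local operation gives a dominating structure of strictly smaller dimensionality. It preserves the GLC form, and it increases neither $k$, nor a cardinality, nor $\max_v\|F(v)\|$. At most $\#V$ star adjustments occur between two deletions, so a regular structure is reached in polynomial time.

The next two operations eliminate many nodes at once. Assume that $m$ has no islands, and choose a set $Z\subseteq\mathbf x$ of latent nodes to keep. A family meets at most one component $C$ of $\mathbf x\setminus Z$, so these components can be summed out separately.

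• **Collapsing.** Fix a topological order, and let $v_1<\dots<v_s$ be the nodes of $Q(C)\setminus C$. Delete $C$, and give each $v_i$ all earlier nodes of $N(C)$ as its parents.

To obtain the new tables, put $G_0=1$ and
$$G_i=\sum_{\text{states of }\{u\in C:\,u<v_i\}}\ \ \prod_{w\in Q(C),\ w\le v_i}P(w\mid Pa(w)).$$
The function $G_i$ depends only on the nodes of $N(C)$ up to $v_i$. Summing in reverse order gives $\sum_{v_i}G_i=G_{i-1}$. So $G_i/G_{i-1}$ is a conditional table for $v_i$, which we define arbitrarily where the denominator vanishes.

The product of these tables is $G_s$, which is the product of the old tables of $Q(C)$ summed over $C$. By telescoping, the new tables have fewer than $\|N(C)\|$ parameters in total.

• **Tree Collapsing.** For GLC structures we use a variant that keeps a latent tree. Put $B=N(C)\cap\mathbf x$. In the latent tree, $C$ splits into maximal subtrees $D$, each with a set $B_D\subseteq B$ of tree neighbors. Given $Z$, all these subtrees are independent, and the law of $D$ depends only on $B_D$.

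The manifest children of $C$ therefore enter through the factor
$$\sum_{\text{states of }C}P(C\mid B)\prod_{Y\in Q(C)\cap\mathbf y}P(Y\mid Pa(Y)).$$
Order the latent nodes first, and treat $C$ as one node with parents $B$. The previous argument writes this factor as a product of tables in which each such $Y$ has as parents $B$ and the earlier manifest nodes of $N(C)$.

It remains to reproduce the law of $Z$.

- If $\#B_D\le1$, delete $D$. If $D$ contained the root and has a neighbor, that neighbor becomes the root.
- If $\#B_D\ge2$, contract $D$ to one latent node $X_D$ that records all nodes of $B_D$ except a largest one.

A factor on $B_D$ then becomes a product of factors on the edges at $X_D$. Hence the new latent law factorizes over the new tree.

The tables involving $X_D$ have at most $|X_D|\sum_{v\in B_D}|v|\le\#B_D\,\|B_D\|$ parameters. The nodes $X_D$ have degree at least two in a forest whose other nodes lie in $B$, so their degrees sum to at most $2\#B\le2\log\|N(C)\|$. The manifest tables and a possible new root table add at most $2\|N(C)\|$ parameters. We have proved the following.

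**Lemma 3.5** Collapsing, or tree collapsing in the GLC case, gives a structure whose set of distributions contains $\mathcal P(m)$. For each component $C$, the tables of $Q(C)$ are replaced by tables with at most $4\|N(C)\|\log\|N(C)\|$ parameters in total. Each new family has at most $\|N(C)\|$ joint states, and all other families are unchanged. ■

### 3.4 Space complexity of regular GLC models

We need a node count of the kind proved by Zhang and by CHL.

**Lemma 3.6** A regular GLC structure has at most $4kn$ latent nodes.

**Proof:** Assume the latent tree is nonempty. Let $a\le kn$ be the number of latent nodes with a manifest child. These include all leaves of the tree, so at most $a-1$ nodes have two or more latent children.

Every remaining latent node has a single child, which is latent. Two non-root nodes of this kind cannot be parent and child, since one with the larger cardinality would be a tie. Mapping each to its child shows that there are at most $2a-1$ of them. With the root, the total is at most $4a-1$. ■

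The next bound is not part of Theorem 3.4. It records what the Carathéodory argument of Rosset *et al.* (2018) gives for every GLC structure, including those with binary manifest nodes.

**Proposition 3.7** Every GLC structure is dominated by a regular GLC structure with at most $d(d+1)^k+4kn(d+1)^2$ parameters.

**Proof:** Root the tree at a latent node $X$ and vary only the law of $X$. The resulting distributions form a convex subset of $\mathcal P(m)$, of dimension at most $d$. By Carathéodory's theorem, $d+1$ states of $X$ suffice. So all latent cardinalities can be lowered to at most $d+1$ without changing $\mathcal P(m)$. Apply the local operations, then bound the manifest tables by (1) and the latent tables by Lemma 3.6. ■

## 4 Separator-Based Regularization (Proof of Theorem 3.4)

It remains to choose $Z$ and to prove that the choice is nearly optimal. We assume that islands have been removed. If no latent node remains, then $Dim(m)=d$ and we return $m$.

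### 4.1 The algorithm

For an integer $L\ge1$, give each node the *weight*
$$b(v)=\left\lfloor\log\frac{|v|-1}{L+1}\right\rfloor .$$
For GLC structures we also allow $L=0$, with $b(v)=\lfloor\log|v|\rfloor$ for latent nodes and $b(v)=\lfloor\log(|v|-1)\rfloor$ for manifest nodes. Call $L$ *feasible* if $2^L\le\min_v|v|$ and all weights are positive. Write $b(A)=\sum_{v\in A}b(v)$.

Let $\emptyset\ne U\subseteq\mathbf x$ and $T=N(U)$. A set $Z\subseteq U$ partitions $Q(U)$ into ***parts*** $P$ of two kinds:

| Part $P$ | Tables $Q_P$ | Interior $C_P$ | Boundary $\partial P$ |
|---|---|---|---|
| a component $C$ of $U\setminus Z$ | $Q(C)$ | $C$ | $N(C)$ |
| a single table $v\in Q(U)$ with $F(v)\subseteq Z\cup T$ | $\{v\}$ | $\emptyset$ | $F(v)$ |

Each part has an ***owner*** $o(P)\in Q_P\cap\partial P$. For a single table it is $v$. For a component it is a child of the component's last node in topological order, which exists because there are no islands. Distinct parts have distinct owners. The ***cost*** of $Z$ in $U$ is $\sum_P2^{b(\partial P)}$.

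For $A\subseteq U\cup T$, let $f(A)$ be the least weight of a set of nodes that meets every path from $A$ to $T$ within $U\cup T$, including paths with one node. It is computed by a minimum cut, and $f(A)\le b(A)$. Given an integer $K\ge1$, call $Z$ *admissible* if $f(N(C))\le K$ for every component $C$ of $U\setminus Z$.

**Lemma 4.1** In polynomial time one can find an admissible set $Z=\mathrm{SPLIT}(U,K)$ with two properties.

1. Every part with $f(\partial P)\le K$ satisfies $f(\partial P)=b(\partial P)$.
2. For each $z\in Z$, the union $D_z$ of $z$ and the components of $U\setminus Z$ adjacent to it satisfies $f(N(D_z))>K$.

**Proof:** Start from $Z=U$. If property 2 fails at $z$, remove $z$. The set remains admissible.

If property 1 fails at $P$, let $S$ be a separator attaining $f(\partial P)$. Let $I$ be the set of nodes reachable from $\partial P\setminus S$ in $(U\cup T)\setminus S$. Then $I\subseteq U$ and $N(I)\subseteq S$. Replace $Z$ by
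$$Z'=(Z\setminus I)\cup(S\cap U).$$
This removes all of $\partial P\setminus S$ and adds only nodes of $S\setminus\partial P$. Since $b(S)<b(\partial P)$, we have $b(Z')<b(Z)$.

A component $C'$ of $U\setminus Z'$ lies inside $I$ or is disjoint from $I$. In the first case $S$ separates $N(C')$ from $T$. In the second case $C'$ lies in an old component $C$, and any separator for $N(C)$ is one for $N(C')$. So $Z'$ is admissible.

Both moves lower $b(Z)$, so there are at most $b(U)$ of them. ■

---

**Algorithm 1** Regularize a structure $m$ without islands

```
function REGULARIZE(m)
    Pool ← {m}
    for each feasible L and each Δ = 1, ..., ⌈log ‖V‖⌉ do
        Z ← SPLIT(x, max(L,1)·Δ)
        Z ← Z ∪ (union of SELECT(C, L−1) over the components C of x \ Z)
        add to Pool the collapse of m that keeps Z   ▷ tree collapse if m is GLC
    apply local operations to each member of Pool until it is regular
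    return a member of least dimensionality

function SELECT(C, j)
    if j ≤ 0 then return ∅
    Z ← SPLIT(C, j·Δ)
    Z ← Z ∪ (union of SELECT(C′, j−1) over the components C′ of C \ Z)
    return whichever of Z and ∅ has the smaller cost in C
```

---

The sets treated at one depth of the recursion are disjoint, so the running time is polynomial. The pool contains $m$ itself. By Section 3.3, the output is therefore regular, dominates $m$, and is GLC if $m$ is. Only the size bounds remain to be proved.

### 4.2 Lower bounds on the effective dimension

Fix a feasible $L$, and attach $b(v)$ binary variables, called *bits*, to each node $v$. For a set $A$ of nodes or bits, let $\mathrm{Fun}(A)$ be the space of real functions of its bits. Let $\Sigma_A$ denote summation over these bits.

For $U\subseteq V$, a *$U$-product* is a function $\psi=\prod_{v\in Q(U)}\psi_v$ with $\psi_v\in\mathrm{Fun}(F(v))$.

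**Definition 4.2** A *depth-0 space on $U$* is a space $\psi\cdot\mathrm{Fun}(F(v))$, where $\psi$ is a $U$-product and $v\in Q(U)$. For $j\ge1$, a *depth-$j$ space on $U$* is either a depth-0 space or a space
$$\psi\cdot(W_1+\dots+W_p).$$
Here $\psi$ is a $U$-product, $J_1,\dots,J_p$ are disjoint connected subsets of $U$, and $W_i$ is a depth-$(j-1)$ space on $J_i$. For nonempty $U\subseteq\mathbf x$, let $r_j(U)$ be the maximum of $\dim\Sigma_UW$ over all depth-$j$ spaces $W$ on $U$.

By induction, a depth-$j$ space on $U$ remains one if we enlarge $U$, increase $j$, multiply it by a $U$-product, or flip a fixed set of bits. In particular, $1\le r_0(U)\le r_1(U)\le\cdots$.

These spaces are useful because spare states turn them into limits of tangent vectors to the model.

**Lemma 4.3**

1. $r_L(\mathbf x)\le d$.
2. Let $L\ge1$, and let $J_1,\dots,J_p\subseteq V$ be disjoint connected sets, each containing a manifest node. If $W_i$ is a depth-$(L-1)$ space on $J_i$ and $\psi$ is a $V$-product, then $\sum_i\dim\Sigma_{\mathbf x}(\psi W_i)\le d$.

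**Proof:** *Step 1: removing normalization.* Identify $(L+1)2^{b(v)}$ states of $v$ with pairs consisting of a *control* $s_v\in\{0,\dots,L\}$ and a value of the bits of $v$. Call these states *proper*. For arbitrary real functions $\tau_v$ of the proper states of $F(v)$, put
$$\Phi(\tau)=\sum_{\text{proper states of }\mathbf x}\ \prod_{v\in V}\tau_v .$$
This is a function of the proper manifest states. We claim that the Jacobian of $\Phi$ has rank at most $d$ everywhere. Since $\Phi$ is polynomial, it suffices to prove this when all entries of $\tau$ are positive and small.

Suppose $L\ge1$. Every node then has a further state $\bot$. Given proper parents, let $v$ take its proper states with the probabilities $\tau_v$, and $\bot$ with the remaining probability. Given any other parent states, let $v=\bot$. Every latent node has a manifest descendant. So $\Phi(\tau)$ is the restriction of the manifest distribution to proper outcomes, and the claim follows from the chain rule.

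Suppose $L=0$, so that $m$ is GLC. The product of the latent factors $\tau_v$ is $\kappa$ times a tree distribution on proper states, where $0<\kappa\le1$. Use that distribution for the tree, multiply one manifest factor by $\kappa$, and treat the manifest nodes as above. The tables depend smoothly on $\tau$, so the claim follows again.

*Step 2: switching sets on.* Let $W$ be a depth-$L$ space on $V$. Unfolding Definition 4.2 gives a rooted tree of sets, with $V$ at level 0. At each level $i\ge1$ the sets are connected and disjoint, and each lies inside its parent. Every set $J$ carries a $J$-product $\psi_J$, and every leaf $J$ carries a family $F_J$ meeting $J$. If $\Psi_J$ is the product of the $\psi_{J'}$ along the path from the root to $J$, then
$$W=\sum_{\text{leaves }J}\Psi_J\,\mathrm{Fun}(F_J).$$

For $1\le i\le L$, impose two constraints on the controls:

- $s_v<i$ if $v$ lies in no set of level $i$;
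- $s_u\ge i\iff s_v\ge i$ if $u,v$ are adjacent and lie in the same set of level $i$.

Say that a set of level $i$ is *on* if its nodes have $s_v\ge i$. By connectedness, the permitted control vectors correspond bijectively to the collections of sets that contain the root and are closed under taking parents.

Now multiply the indicators of these constraints by the following factors:

- a number $\eta$ for each non-root set that is on;
- the factors of $\psi_J$ for each set $J$ that is on;
- $1+g_J$, with $g_J\in\mathrm{Fun}(F_J)$, for each leaf $J$ that is on.

A family meeting $J$ can read from its own controls whether $J$ is on. So each factor involves only one family, and together the factors define a point $\tau(\eta,g)$.

Let $J$ be a leaf of level $i$. The path from the root to $J$ is the unique smallest permitted collection containing $J$. Let $\sigma_J$ be the manifest control vector of this collection. The derivative of $\Phi$ with respect to $g_J$, at $g=0$ and in a direction $h\in\mathrm{Fun}(F_J)$, is
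$$\eta^i\Big(\Sigma_{\mathbf x}(\Psi_Jh)\cdot\mathbf 1[s_{\mathbf y}=\sigma_J]+O(\eta)\Big).$$
For each $\eta$, all these derivatives together span a space of dimension at most $d$. Divide each by its power of $\eta$ and let $\eta\to0$. Rank cannot increase in a limit, so the leading terms also span a space of dimension at most $d$.

Summing the leading terms over $s_{\mathbf y}$ gives $\Sigma_{\mathbf x}W$, which proves statement 1.

For statement 2, take $W=\psi(W_1+\dots+W_p)$. For a leaf $J$ coming from $W_i$, the vector $\sigma_J$ is nonzero exactly on $J_i\cap\mathbf y$. Leading terms belonging to different $i$ thus have disjoint supports, and the dimensions of their spans add. ■

### 4.3 Adding up the parts

We now show that the parts found by SPLIT contribute almost independently.

Fix $U$ and $T=N(U)$. Call two bits adjacent if their nodes are adjacent. A set $A$ of bits is ***linked*** if its elements can be joined to bits of $T$ by disjoint paths within $U\cup T$. We may assume that each path meets $T$ only at its end. We use two classical facts.

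- By Menger's theorem, the largest linked set of bits of a node set $A'$ has $f(A')$ elements. Indeed, if a set of bits is a separator, then the nodes all of whose bits it contains already form a separator.
- The linked sets are the independent sets of a matroid (Perfect 1968).

Given such paths for $A$, let $\psi$ be the product, over their edges, of the indicators that the two end bits are equal. Each edge has an end in $U$, so $\psi$ is a $U$-product. For $h\in\mathrm{Fun}(A)$, the function $\Sigma_U(\psi h)$ is a fixed positive multiple of $h$ evaluated at the ends of the paths. Thus

$$h\mapsto\Sigma_U(\psi h)\ \text{ is injective on }\mathrm{Fun}(A). \tag{2}$$

**Lemma 4.4** Let $Z=\mathrm{SPLIT}(U,K)$ and suppose that $r_j(U)\le2^K$.

1. Every part has $b(\partial P)\le K$, and the bits of $\partial P$ are linked.

Suppose further that $j\ge1$. Put $r_P=r_{j-1}(C_P)$ for a component and $r_P=2^{b(\partial P)}$ for a single table.

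2. Every part has $r_P\le r_j(U)$.
3. If $U=\mathbf x$ and $j=L$, then $\sum_{o(P)\in T}r_P\le d$.
4. $\sum_{o(P)\in Z}r_P\le2K^2\,r_j(U)$.

**Proof:** *Statement 1.* Components have $f(\partial P)\le K$ by admissibility. A single table with $f(\partial P)>K$ would have $K+1$ linked bits, and (2) would give $r_0(U)\ge2^{K+1}$. So all parts have $f(\partial P)\le K$, and property 1 of Lemma 4.1 applies.

*Extending the boundaries.* For each part we choose a connected set $J_P\supseteq C_P\cup\{o(P)\}$ and a linked set $A_P$ of bits of $Z\cup T$ that contains the bits of $\partial P$.

If $o(P)\in T$, take $J_P=C_P\cup\{o(P)\}$ and let $A_P$ be the bits of $\partial P$.

If $o(P)=z\in Z$, then $N(D_z)$ has $K+1$ linked bits by property 2 of Lemma 4.1. By matroid augmentation, adding at most $K$ of them to the bits of $\partial P$ gives a linked set $A_P$ of exactly $K+1$ bits. The node of each added bit is adjacent to $z$ or to a component adjacent to $z$. Let $J_P\subseteq U$ consist of $z$, $C_P$, and one such component for each added bit that needs it. All bits of $A_P$ then belong to $J_P\cup N(J_P)$.

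*One product for all parts.* For a $U$-product $\psi$, define
$$\Gamma_P:\mathrm{Fun}(A_P)\to\mathrm{Fun}(T),\qquad \Gamma_Ph=\Sigma_{U\setminus C_P}\Big(h\prod_{v\in Q(U)\setminus Q_P}\psi_v\Big).$$

Consider disjoint paths for $A_P$. Each bit of $\partial P$ starts its own path, so no path visits $\partial P$ after its start. No path enters $C_P$ either, since it would have to leave through $\partial P$. Every path edge therefore lies in a family $F(v)$ with $v\in Q(U)\setminus Q_P$. As in (2), $\Gamma_P$ is injective for some choice of $\psi$.

Injectivity is the nonvanishing of a minor, which is a polynomial in the entries of the $\psi_v$. We can thus fix one $\psi$, with no zero entries, for which *all* the maps $\Gamma_P$ are injective. Put $\psi_P=\prod_{v\in Q_P}\psi_v$. For any space $W$ of functions of $A_P$ and the bits of $C_P$,

$$\Sigma_U\big(\psi\cdot W/\psi_P\big)=\Gamma_P\big(\Sigma_{C_P}W\big). \tag{3}$$

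For a component, let $W_P$ be a space attaining $r_{j-1}(C_P)$. For a single table, let $W_P=\mathrm{Fun}(\partial P)$. In both cases $R_P=\Sigma_{C_P}W_P\subseteq\mathrm{Fun}(A_P)$ has dimension $r_P$. Moreover, $W_P/\psi_P$ is a depth-$(j-1)$ space both on $J_P$ and on $U$.

*Statements 2 and 3.* Statement 2 follows from (3) with $W=W_P$. If $U=\mathbf x$, the sets $J_P$ with $o(P)\in T$ are disjoint and each contains a manifest node. Statement 3 then follows from (3) and Lemma 4.3.

*Statement 4.* Consider only the parts with owners in $Z$. Two of the sets $J_P$ intersect only if they share a component $C$, and then both owners lie in $N(C)$. Each $J_P$ contains at most $K+1$ components, and each $N(C)$ has at most $K$ nodes. So each $J_P$ meets at most $(K+1)(K-1)$ others. Greedy coloring divides the parts into $K^2$ classes, within each of which the $J_P$ are disjoint. It suffices to show that $\sum r_P\le2r_j(U)$ in each class.

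Take the parts of a class one at a time. For each we choose a depth-$(j-1)$ space $W'_P$ on $J_P$. Let
$$E=\Sigma_U\Big(\psi\sum_{P\text{ already treated}}W'_P\Big).$$
At every stage, $\dim E\le r_j(U)\le2^K$. For the next part $P$, the space $E'=\Gamma_P^{-1}(E)$ therefore has at most half the dimension of $\mathrm{Fun}(A_P)$.

Let $G$ be the operator that flips a uniformly random subset of $A_P$ and then multiplies by $(-1)^t$, where $t$ is the sum of an independent uniformly random subset of these bits. It is orthogonal on $\mathrm{Fun}(A_P)$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $R_P$ and $E'$.

Averaging $G\Pi G^{-1}$ over the signs removes its off-diagonal entries, and averaging over the flips equalizes its diagonal entries. Its mean is therefore $r_P2^{-K-1}$ times the identity. Hence
$$\mathbb E\dim(GR_P\cap E')\le\mathbb E\,\mathrm{tr}(G\Pi G^{-1}\Pi')=\frac{r_P\dim E'}{2^{K+1}}\le\frac{r_P}{2}.$$

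Fix $G$ with $\dim(GR_P\cap E')\le r_P/2$, and put $W'_P=(GW_P)/\psi_P$. The sign $(-1)^t$ is a $J_P$-product, so $W'_P$ is a depth-$(j-1)$ space on $J_P$. Since $G$ commutes with $\Sigma_{C_P}$, equation (3) shows that $E$ is replaced by $E+\Gamma_P(GR_P)$. Its dimension grows by at least $r_P/2$. Summing over the class completes the proof. ■

### 4.4 Space complexity after regularization

Fix a feasible $L\ge1$ and consider the iteration of Algorithm 1 with $\Delta=\lceil(\log d)/L\rceil$. This value is tried, since $2\le d\le\|V\|$. Put $\Lambda=3(L\Delta)^2$.

**Lemma 4.5** Let $0\le j<L$, and let $C\subseteq\mathbf x$ be connected with $b(N(C))\le(j+1)\Delta$. Then the cost of $\mathrm{SELECT}(C,j)$ in $C$ is at most $2^\Delta\Lambda^jr_j(C)$.

**Proof:** The empty set has cost $2^{b(N(C))}\le2^{(j+1)\Delta}$. This settles the case $j=0$, and also the case $r_j(C)>2^{j\Delta}$.

Otherwise Lemma 4.4 applies with $K=j\Delta$. At most $\#N(C)\le L\Delta$ parts have their owner in $N(C)$. Statements 2 and 4 give
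$$\sum_Pr_P\le(2K^2+L\Delta)\,r_j(C)\le\Lambda r_j(C).$$

After the recursive calls, the parts are the single tables already present together with the parts created inside each component. Each component has boundary weight at most $j\Delta$. By induction on $j$, it contributes at most $2^\Delta\Lambda^{j-1}r_P$ to the cost. A single table contributes $r_P$. Adding these contributions proves the bound. ■

**Proof of (a) and (b).** Put $K=L\Delta$. By Lemma 4.3, $r_L(\mathbf x)\le d\le2^K$, so Lemma 4.4 applies to $\mathrm{SPLIT}(\mathbf x,K)$. Statements 3 and 4 give
$$\sum_Pr_P\le(2K^2+1)d\le\Lambda d.$$
By Lemma 4.5, the final set $Z$ has cost at most $2^\Delta\Lambda^Ld$. All its parts have boundary weight at most $K$, by statement 1 of Lemma 4.4 and because SELECT never costs more than the empty set.

The definition of the weights gives $|v|\le(2L+2)2^{b(v)}\le2^{\gamma b(v)}$, where
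$$\gamma=1+\frac{\log(2L+2)}{\min_vb(v)}.$$
By Lemma 3.5, a final part accounts for at most
$$4\|\partial P\|\log\|\partial P\|\le4\gamma K\,2^{(\gamma-1)K}\,2^{b(\partial P)}$$
parameters. The tables outside $Q(\mathbf x)$ have at most $d$ parameters by (1). Since $K\le\log d+L$ and $2^\Delta\le2d^{1/L}$, we obtain

$$Dim(m')\le d+4\gamma K\,2^{(\gamma-1)K}\,2^\Delta\Lambda^Ld\le c_L\,d^{\gamma+1/L}(\log d)^{2L+1}, \tag{4}$$

where $c_L$ depends only on $L$.

If every node has at least five states, then $L=1$ is feasible and $\gamma\le3$. This proves (b).

For (a), take $L=\lceil3/\varepsilon\rceil$. Choose $q(\varepsilon)$ so large that:

- $L$ is feasible and $\gamma\le1+\varepsilon/3$ whenever all nodes have at least $q(\varepsilon)$ states;
- $c_L(\log t)^{2L+1}\le t^{\varepsilon/3}$ for all $t\ge q(\varepsilon)-1$.

By (1), $d\ge q(\varepsilon)-1$, so (4) gives $Dim(m')\le d^{1+\varepsilon}$. The lower bound is Lemma 3.2.

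**Proof of (c).** Here $L=0$ is feasible, and $|v|\le2^{b(v)+1}\le4^{b(v)}$ for every node. Consider the iteration with $K=\Delta=\lceil\log d\rceil$. By Lemma 4.3 and statement 1 of Lemma 4.4, every part has $\|\partial P\|\le4^K\le4d^2$.

By Lemma 3.5 and (1), every family has at most $4d^2$ joint states after tree collapsing. The local operations preserve this bound. The resulting regular structure therefore has $k\le\log(4d^2)$, and by Lemma 3.6 it has at most $n+4n\log(4d^2)$ nodes. Its dimensionality is $O(nd^2\log d)$, and $n\le d$ by (1). This completes the proof of Theorem 3.4. ■

## 5 Examples

The following examples show the gain over the local operations and the role of our hypotheses.

**Example 1: An exponential saving.** Let $n\ge3$ and give all nodes $q$ states. The latent root $X_0$ has latent children $X_1,\dots,X_n$ and manifest children $Y_3,\dots,Y_n$. Each of $X_1,\dots,X_n$ is a parent of both $Y_1$ and $Y_2$.

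This GLC structure has more than $q^n$ parameters, and no local operation applies to it. Collapsing $\{X_1,\dots,X_n\}$ shows that $d\le q^3+nq^2$. For fixed $q\ge q(\varepsilon)$, Algorithm 1 thus returns a structure with $O(n^{1+\varepsilon})$ parameters.

**Example 2: Stars whose children have other parents.** Let a latent root with five states have binary manifest children $Y_1,Y_2,Y_3$. Give each $Y_i$ its own manifest parent $S_i$ with four states. Since $5>2^3/2$, the root is a star under the definition of CHL.

The array $P(y_1,y_2,y_3\mid s_1,s_2,s_3)$ is a sum of five product terms, and its three $8\times5$ factor matrices generically have full column rank. Such a decomposition is unique up to order and scaling (Kruskal 1977), and normalization fixes the scaling. Hence $d=Dim(m)$.

By Lemma 3.2, for almost every $\theta$ every dominating model has the same dimensionality as $(m,\theta)$. It is then equivalent to a model containing a star, and so is irregular in the sense of CHL. Their definition of a star must therefore be restricted, as it is in Section 3.2.

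**Example 3: Binary manifest nodes.** Let $X_1,\dots,X_n$ be parentless latent nodes with $2^n$ states each. Let $X_i$ be a parent of the binary manifest nodes $Y_{i-1}$ and $Y_i$.

The moment $\mathbb E\prod_{i\in S}Y_i$ factors over the maximal intervals of $S$, so $d\le(n+1)(n+2)/2$. Keeping any latent node costs $2^n-1$ parameters, and collapsing them all costs $2^{n+1}-1$. So collapsing cannot give a polynomial bound for all networks without some condition on the cardinalities.

## 6 Conclusions

We have extended regularization from GLC models to all discrete Bayesian networks and proved a guarantee on its outcome. Once every variable has a sufficiently large constant number of states, a dominating network with at most $d^{1+\varepsilon}$ parameters can be found in polynomial time, and fewer than $d$ is impossible. Polynomial bounds hold with five states in general, and with three manifest states for GLC models.

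The size bounds of Theorem 3.4 do not cover binary manifest variables. For these we have only Proposition 3.7, which concerns GLC models and has an exponent that grows with $k$. We leave open whether further operations give a polynomial bound for all cardinalities.

## References

Bernardi, A., De Lazzari, C. and Gesmundo, F. (2023). Dimension of tensor network varieties. *Communications in Contemporary Mathematics*, 25. arXiv:2101.03148.

Chen, Y., Hua, D. and Liu, F. (n.d.). Dominance of Bayesian networks and efficient learning of generalized latent class models.

Cui, S. X., Freedman, M. H., Sattath, O., Stong, R. and Minton, G. (2016). Quantum max-flow/min-cut. *Journal of Mathematical Physics*, 57, 062206.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 625–648.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2623–2656.

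Geiger, D., Heckerman, D. and Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. *UAI-96*.

Haferkamp, J., Faist, P., Kothakonda, N. B. T., Eisert, J. and Yunger Halpern, N. (2022). Linear growth of quantum circuit complexity. *Nature Physics*, 18, 528–532.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 95–138.

Perfect, H. (1968). Applications of Menger's graph theorem. *Journal of Mathematical Analysis and Applications*, 22, 96–111.

Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 910–926.

Thomas, R. (1990). A Menger-like property of tree-width: the finite case. *Journal of Combinatorial Theory B*, 48, 67–76.

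Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI-02*, 519–527.

Zhang, N. L. (2004). Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5, 697–723.

Zhang, N. L. and Kočka, T. (2004). Effective dimensions of hierarchical latent class models. *Journal of Artificial Intelligence Research*, 21, 1–17.
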